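\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\Unif}{\mathcal{U}(0,1)}

\title{TRADE: Exactly Pivotal Changepoint Inference for Arbitrary Statistics and Markov-Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
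\citet{cui} showed that multi-scale rank statistics are pivotal to changes: on the intervals free of changepoints, their joint law is known exactly, whatever happens elsewhere. Their theorem needs independent observations and a single scalar score fitted without regard to time order. We obtain a stronger conclusion with none of these requirements. Our method, TRADE, starts from arbitrary local statistics and allows piecewise Markov data with unknown kernels, under no stationarity or mixing condition. Its p-values on overlapping changepoint-free intervals are exactly independent and uniform. For every data set, with probability at least $1-\alpha$, it retains all discoveries of a level-$\alpha$ Bonferroni scan, at the same level and on intervals at most $16$ times as long. A second construction leaves any prespecified intervals unenlarged, at a polynomial cost in the level. For finite Markov chains, TRADE attains the detection boundary with its sharp constant.
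\end{abstract}

\section{Introduction}\label{sec:intro}

A search for changepoints tests many overlapping stretches of one sequence. Statements about the resulting discoveries therefore depend on the joint behavior of many local statistics. That behavior is usually handled through a model for the noise or a limit theorem \citep{frick,nsp}. For scalar observations, ranks provide an exact alternative \citep{pettitt}.

The ART framework of \citet{cui} carries this exactness over to general data. It reduces each observation to a score, ranks the scores within intervals $\cI_1,\ldots,\cI_L$, and aggregates the local ranks into statistics $T_{n,1},\ldots,T_{n,L}$. Its central result, Theorem~2 of that paper, has two parts. Without changepoints, the joint law of the statistics does not depend on the data distribution (\emph{joint distribution-freeness}). With changepoints, the statistics of the changepoint-free intervals keep that joint law (\emph{pivotalness to changes}). The guarantees of ART for testing, localization and post-detection inference all follow.

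The theorem has three restrictions. The observations must be independent. The score must be fitted symmetrically, so it cannot be trained to distinguish earlier observations from later ones. Finally, every comparison must come from one ordering of the data, even when different changes affect different features. Local kernel statistics and locally trained classifiers are thus excluded.

These restrictions cannot simply be deleted. A chain that jumps from $0$ to an absorbing state $1$ with probability $1/n$ per step has no changepoint, yet its path often looks like a perfect level shift. Even for independent data, exact local permutation tests are not jointly distribution-free. Test $\{1,2\}$ and $\{2,3\}$ with the statistic $\sin(Z_{i+1}-Z_i)$. Both p-values are at most $1/2$ with probability $1/6$ for uniform data on $(0,1)$, and with probability $1/4$ for uniform data on $(0,2\pi)$.

Can pivotalness nevertheless be achieved for arbitrary statistics and for dependent data, while keeping the power of the original tests?

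\subsection{Our contributions}

We answer this question affirmatively with a procedure called TRADE (\underline{T}est, \underline{R}earrange \underline{A}n\underline{D} \underline{E}xchange). After testing a window, it may exchange the contents of that window for a conditionally independent rearrangement. The exchange removes all dependence between the reported p-value and the data passed to later tests.
\begin{itemize}
\item \textbf{Weaker hypotheses and a stronger conclusion.} Joint distribution-freeness and pivotalness hold for arbitrary local statistics, in a model containing both independent data and Markov chains on countable spaces. The null p-values are moreover independent of one another and of all the remaining p-values (Theorem~\ref{thm:pivotal}).
\item \textbf{Power is inherited.} One schedule of windows retains the discoveries of any weighted Bonferroni scan of conditional tests, with no loss in level or sample size. It enlarges intervals by a factor of at most $16$. Another schedule reproduces the exact law of any two-sample permutation p-value around every change, on a geometric range of scales (Theorem~\ref{thm:power}).
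\item \textbf{Arbitrary intervals without enlargement.} Any prespecified intervals, each with its own test, admit exactly independent null p-values. The cost is a factor in the level that is at most polynomial in $n$ (Theorem~\ref{thm:any}).
\item \textbf{Sharp detection under dependence.} For finite Markov chains we give a finite-sample power bound in terms of observed visit counts, and we attain the exact detection constant (Theorem~\ref{thm:markov}).
\end{itemize}
Both constructions are randomized. They modify the raw statistics, as the example above shows they must. The rank statistics of ART need no such modification, and they remain admissible as inputs here.

\subsection{Related literature}

An upper bound on the family-wise error rate does not require a joint law: weighted Bonferroni corrections provide one \citep{jang}. \citet{davis} and \citet{wei} study false discovery rates, the latter through permutation tests on a held-out half of the data. \citet{horea,horeb} use general scores to obtain finite-sample confidence sets for a changepoint and lower bounds on the number of changepoints. An appendix of the former paper also considers temporal dependence. Scans of time series are commonly calibrated by limit theory or the bootstrap \citep{kohne,scan}; see the survey of \citet{song}. We know of no earlier exactly pivotal array on overlapping, non-nested intervals that accommodates arbitrary statistics or unknown Markov dependence.

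Several ingredients come from elsewhere. Independence of \emph{nested} conditional tests underlies online conformal p-values \citep{vovk} and the multi-scale test of \citet{gorsky}. Our exchange step is inspired by resampling in the algorithmic local lemma \citep{moser,harvey}. Theorem~\ref{thm:any} uses two ideas from selective inference: conditioning on earlier decisions \citep{fithian}, and randomizing those decisions to preserve information \citep{tian}. Our addition there is a bound, valid for every data set, on the information this conditioning removes. Conditioning a Markov chain on its transition counts is classical \citep{diaconis,kandel,besag}. Our analysis of finite chains uses the method of types \citep{csiszar} and a statistic of the kind studied by \citet{gutman}.

\subsection{Structure and notations}

Section~\ref{sec:method} develops the constructions and their exact laws. Section~\ref{sec:mcp} applies them to multiple changepoints, and Section~\ref{sec:conclusion} concludes. Proofs are in the supplementary material.

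\textbf{Notations}: We write $[n]=\{1,\ldots,n\}$, and all intervals consist of integers. The uniform law on the unit interval is $\Unif$. For probability vectors, $\KL$ is the Kullback--Leibler divergence and $\Hel^2(p,q)=\sum_z(\sqrt{p_z}-\sqrt{q_z})^2$. Recall that $\Hel^2\le\KL$.

\section{TRADE methodology and key principles}\label{sec:method}

\subsection{Data and changepoint model}

We observe $Z_1,\ldots,Z_n$ in a standard Borel space $\cZ$. The past is summarized by a state
\[
X_i=c(X_{i-1},Z_i)
\]
in a countable set $\cX$. The measurable map $c$ is known, and we condition on the observed initial state $X_0$. There are unknown changepoints $0=\tau_0<\tau_1<\cdots<\tau_K<\tau_{K+1}=n$ and unknown kernels $P_k$ such that
\begin{equation}\label{eq:model}
Z_i\mid Z_1,\ldots,Z_{i-1}\ \sim\ P_k(\cdot\mid X_{i-1}),\qquad i\in(\tau_{k-1},\tau_k].
\end{equation}
Consecutive kernels differ, and nothing else is assumed about them. A subset of $[n]$ is \emph{homogeneous} if it lies in one segment. The global null hypothesis is $H_0:K=0$. The spacing at $\tau_k$ is $\Delta_k=\min(\tau_k-\tau_{k-1},\tau_{k+1}-\tau_k)$.

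\begin{example}[Independent observations]
When $|\cX|=1$, model \eqref{eq:model} is exactly that of \citet{cui}.
\end{example}

\begin{example}[Markov chains and threshold models]
For countable $\cZ$, the state $X_i=(Z_{i-r+1},\ldots,Z_i)$ gives all Markov chains of order $r$, including transient and periodic ones. For $\cZ=\mathbb{R}^p$, the state may record which cells of a fixed countable partition contain the last $r$ observations. The conditional law for each state is arbitrary.
\end{example}

\begin{remark}
Some restriction on the dependence is necessary. Any sequence of distinct real numbers is the path of a deterministic homogeneous Markov chain. A test of level $\alpha$ for all Markov chains on $\mathbb{R}$ therefore rejects each such sequence with probability at most $\alpha$.
\end{remark}

\subsection{Rearrangements and local p-values}

Regard $Y_i=(X_{i-1},Z_i)$ as an edge from $X_{i-1}$ to $X_i$, and put $Y=(Y_1,\ldots,Y_n)$. A sequence of $n$ edges is a \emph{path} if it starts at $X_0$ and each edge starts where the preceding one ends.

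For $A\subset[n]$, an \emph{$A$-rearrangement} of a path $y$ is a permutation that fixes all positions outside $A$ and turns $y$ into a path. Let $\Pi_A(y,\cdot)$ be the law of the result of a uniformly chosen $A$-rearrangement, and let $E_Ag(y)$ be the mean of $g$ under this law. For independent data, $\Pi_A$ shuffles the observations in $A$. For an interval $A$ in general, it draws a uniform Eulerian trail, which can be done efficiently \citep{kandel}.

\begin{lemma}\label{lem:basic}
(a) The set of $A$-rearrangements of $y$ depends only on $(y_i)_{i\in A}$.
(b) If $y'$ results from an $A$-rearrangement of $y$, then $\Pi_A(y',\cdot)=\Pi_A(y,\cdot)$. Also, $E_AE_{A'}=E_A$ for $A'\subset A$.
(c) If $A$ is homogeneous, then $\bbE[E_Ag(Y)]=\bbE[g(Y)]$ for every bounded measurable $g$.
\end{lemma}

\begin{definition}[Local p-value]
A function is \emph{local to $A$} if it depends on $y$ only through $(y_i)_{i\in A}$ and the multiset of all $n$ edges. Let $p(y,V)$ be such a function, where $V$ is an independent random seed, and let $Y'\sim\Pi_A(y,\cdot)$. We call $p$ \emph{valid} if $\Pr\{p(Y',V)\le u\}\le u$ for all $y$ and $u\in[0,1]$. We call it \emph{exact} if equality always holds.
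\end{definition}

Every real statistic $S$ local to $A$ yields the exact local p-value
\begin{equation}\label{eq:p}
p(y,V)=\Pi_A\big(y,\{S>S(y)\}\big)+V\,\Pi_A\big(y,\{S=S(y)\}\big),\qquad V\sim\Unif.
\end{equation}
Setting $V=1$ gives a valid nonrandomized p-value. The usual Monte Carlo version of \eqref{eq:p}, with ties broken at random, is exact for any number of draws. The statistic may involve any model trained on $A$ using its time order. For independent data it may also use any symmetric transformation of the whole sample.

\subsection{Testing and exchange}

Fix in advance nonempty sets $A_1,\ldots,A_M\subset[n]$, exact p-values $p_m$ local to $A_m$, and numbers $u_m\in(0,1]$. TRADE keeps a working path $W$, initially equal to $Y$. For $m=1,\ldots,M$ it proceeds as follows, with fresh randomness at each step.
\begin{enumerate}
\item \emph{Test.} Compute $p=p_m(W,V_m)$.
\item \emph{Rearrange.} Draw $W^*\sim\Pi_{A_m}(W,\cdot)$ and compute $p_m^*=p_m(W^*,V_m^*)$.
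\item \emph{Exchange.} If $\min(p,p_m^*)\le u_m$, report $q_m=p$ and replace $W$ by $W^*$. Otherwise report $q_m=p_m^*$ and keep $W$.
\end{enumerate}
Thus $q_m\le u_m$ exactly when $p\le u_m$, and then $q_m=p$. With $u_m=1$, each p-value is reported and its window is then rearranged. With small $u_m$, only small values of $q_m$ carry evidence, but the path is rarely disturbed.

Later tests can be affected by earlier exchanges. Define the \emph{hull} $H_m$ recursively as the smallest interval containing $A_m$ and every $H_j$ with $j<m$ and $A_j\cap A_m\ne\emptyset$. Hulls are deterministic. Let
\[
\cN=\{m\in[M]:H_m\text{ is homogeneous}\}.
\]

\begin{theorem}\label{thm:pivotal}
Under model \eqref{eq:model}:
\begin{itemize}
\item[(i)] (Exact independence) The variables $q_m$, $m\in\cN$, are iid $\Unif$ and are jointly independent of $(q_m)_{m\notin\cN}$.
\item[(ii)] (Distribution-freeness and pivotalness) For data-independent intervals $\cI_\ell$ and aggregation functions $\mathbb{A}_\ell$, put $T_{n,\ell}=\mathbb{A}_\ell\big((q_m)_{H_m\subset\cI_\ell}\big)$. The statistics of the homogeneous intervals have the joint law obtained by substituting iid $\Unif$ variables for the $q_m$. In particular, this law does not depend on the kernels and is the same as under $H_0$.
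\end{itemize}
\end{theorem}

The proof rests on the symmetry of the exchange event in $p$ and $p_m^*$. Swapping two iid objects on a symmetric event leaves them iid. The reported copy therefore reveals nothing about the retained one.

\subsection{Multi-scale adaptations}

Pure noise would also satisfy Theorem~\ref{thm:pivotal}, so we must show that the exchanges preserve evidence. Given thresholds $a_m$, call an interval \emph{significant} if it contains a hull $H_m$ with $q_m\le a_m$. We consider two schedules.

\emph{Dyadic schedule.} Start from any family of intervals $\cI$, with valid nonrandomized local p-values $p_\cI$ and levels $\alpha_\cI>0$ satisfying $\sum_\cI\alpha_\cI\le\alpha<1$. List the windows
\[
\big((i-1)2^{j-1},(i+1)2^{j-1}\big]\cap[n],\qquad i\ge1,\quad 1\le j\le\lceil\log_2n\rceil,
\]
by increasing level $j$, with odd $i$ before even $i$ at each level. Assign each $\cI$ to the first window containing it. The windows that receive an interval are the sets $A_m$. Use the p-value \eqref{eq:p} with
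\[
S_m=-\min_{\cI\text{ assigned to }A_m}p_\cI/\alpha_\cI,
\qquad
a_m=u_m=\sum_{\cI\text{ assigned to }A_m}\alpha_\cI .
\]

\emph{Paired schedule.} For $h=1,8,8^2,\ldots$ in turn, take the sets
\[
A_m=\big((b-1)h,bh\big]\cup\big((b+4)h,(b+5)h\big],\qquad b\ge1\text{ odd},\quad (b+5)h\le n.
\]
Set $u_m=1$, and let $p_m$ be any exact local p-value comparing the two blocks.

\begin{theorem}\label{thm:power}
\begin{itemize}
\item[(i)] In the dyadic schedule, let $H(\cI)$ be the hull of the window to which $\cI$ is assigned. Then $\cI\subset H(\cI)$ and $|H(\cI)|\le16|\cI|$. For every path $y$, given $Y=y$, with probability at least $1-\alpha$,
\[
H(\cI)\text{ is significant for all $\cI$ with }p_\cI(y)\le\alpha_\cI .
\]
For a single such $\cI$, the failure probability is at most $\sum_{\cJ\subset H(\cI)}\alpha_\cJ$.
\item[(ii)] In the paired schedule, let $k\in[K]$ and let $h$ be a power of $8$ with $5h\le\Delta_k$. There is a step $m$ with blocks of length $h$ on opposite sides of $\tau_k$ such that
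\[
H_m\subset(\tau_k-5h,\tau_k+5h]\qquad\text{and}\qquad q_m\overset{d}{=}p_m(Y,V_m).
\]
\end{itemize}
\end{theorem}

Part (i) makes no assumption on how the data arose, and it preserves sharp detection constants. Part (ii) gives up a constant factor in sample size but holds at all significance levels at once. For independent data, it says that $q_m$ has exactly the power of the chosen test on $h$ observations from each of $P_k$ and $P_{k+1}$.

\subsection{Prespecified intervals without enlargement}

One may wish to attach each test to its own interval rather than to a hull. This is also possible. Let $\cI_1,\ldots,\cI_L$ be distinct intervals with at least two points, ordered by nondecreasing length. Suppose that no point lies in more than $w$ of them. Let $p_\ell$ be any valid nonrandomized p-value local to $\cI_\ell$.

\begin{theorem}\label{thm:any}
Fix levels $\gamma_\ell>0$ with $\sum_\ell\gamma_\ell\le1/2$, an integer $\bar K\ge1$ and $\delta\in(0,1/2]$. Put $D=2^{10}\bar Kw^2\delta^{-4}$. There are randomized statistics $q_1,\ldots,q_L$, constructed without knowledge of the kernels or changepoints, with the following properties.
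\begin{itemize}
\item[(i)] If $\cI_\ell$ is homogeneous, then $q_\ell\sim\Unif$ independently of $(q_1,\ldots,q_{\ell-1})$. Hence the statistics of the homogeneous intervals are iid $\Unif$.
\item[(ii)] Say that $\cI_j$ is rejected if $q_j\le\gamma_j$. For every path $y$, given $Y=y$, the following holds with probability at least $1-\bar K\delta$. Either $\bar K$ disjoint intervals are rejected, or every $\cI_\ell$ with $p_\ell(y)\le\gamma_\ell/D$ meets a rejected interval of length at most $|\cI_\ell|$.
\end{itemize}
\end{theorem}

With $\bar K=n$ the first alternative in (ii) is impossible. Taking also $\delta=n^{-2}$ gives $\log D=O(\log n)$, even for the family of all intervals. If $w$, $\bar K$ and $1/\delta$ are $n^{o(1)}$, then $\log D=o(\log n)$. A detection threshold of order $\log n$ then keeps its leading constant.

Theorem~\ref{thm:any} is a structural result: neither the form of the statistics nor the overlap of the intervals obstructs pivotalness. Its construction is explicit, but it involves nested conditional expectations and spends most of the null level on auxiliary randomization. We do not propose it as a practical algorithm.

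\section{Multiple changepoint analysis}\label{sec:mcp}

\subsection{Testing, localization and post-detection inference}

Theorem~\ref{thm:pivotal} immediately gives the error probability in closed form.

\begin{corollary}\label{cor:fwer}
Under model \eqref{eq:model}, for any schedule and fixed thresholds $a_m\in[0,1]$,
\[
\Pr\{\text{some homogeneous interval is significant}\}=1-\prod_{m\in\cN}(1-a_m)\le\sum_{m=1}^Ma_m .
\]
\end{corollary}

If $\prod_m(1-a_m)=1-\alpha$, rejecting $H_0$ when $[n]$ is significant gives a test of size exactly $\alpha$. The corollary is simultaneous over all intervals. It therefore also covers windows placed around the output of any detector run on the same data.

For localization, repeatedly select a shortest significant interval disjoint from those already selected, following \citet{not}. Outside the error event, each selected interval contains a change. Every significant interval meets a selected interval that is no longer than itself. Hence a change lying in a significant interval of length at most $\Delta_k/2$ is the only change in some selected interval of no greater length. This provides counterparts of Theorems 3--5 of \citet{cui} throughout model \eqref{eq:model}.

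\subsection{A separate score for each change}

For independent data, Proposition~1 of \citet{cui} localizes changes within $O(\log n/Q_k(f_0)^2)$, where one score $f_0$ serves all changes. The signal, with ties counted as one half, is
\[
Q_k(f)=\Pr\{f(Z')<f(Z)\}+\tfrac12\Pr\{f(Z')=f(Z)\}-\tfrac12
\]
for independent $Z\sim P_k$ and $Z'\sim P_{k+1}$. Theorem~\ref{thm:power} allows each change its own score.

\begin{proposition}\label{prop:scores}
Let $|\cX|=1$ and let $\mathcal{F}$ be a fixed finite set of scores. Run the paired schedule with \eqref{eq:p}, where $S$ is the largest absolute centered Mann--Whitney statistic over $\mathcal{F}$. At scale $h$, use $a_m=\alpha h^2/n^2$. Then $\sum_ma_m\le\alpha$. For each $k$ in some subset of $[K]$, suppose that $h_k\le\Delta_k/5$ is a power of $8$ with
\[
h_k\max_{f\in\mathcal{F}}Q_k(f)^2\ge2\log\frac{2|\mathcal{F}|n^2}{\alpha h_k^2}.
\]
With probability at least $1-\alpha$, all the corresponding intervals $(\tau_k-5h_k,\tau_k+5h_k]$ are significant.
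\end{proposition}

\subsection{Changes in a Markov kernel}

Now let $\cX$ and $\cZ$ be finite, with $d=|\cX||\cZ|$. Write $N_\cJ(x,z)$ for the number of edges $(x,z)$ in an interval $\cJ$, and $N_\cJ(x)=\sum_zN_\cJ(x,z)$. With empty cells contributing zero, define
\begin{gather*}
\cL(\cJ)=\sum_{x,z}N_\cJ(x,z)\log\frac{N_\cJ(x,z)}{N_\cJ(x)},\\
G_{(s,e]}=\max_{s<t<e}\big\{\cL((s,t])+\cL((t,e])-\cL((s,e])\big\}.
\end{gather*}
Run the dyadic schedule on all intervals with at least two points, using
\begin{equation}\label{eq:markovp}
p_\cI=\min\big\{1,(|\cI|+1)^{3d+1}\exp(-G_\cI)\big\},\qquad \alpha_\cI=\frac{\alpha}{n|\cI|^2}.
\end{equation}
These levels sum to less than $\alpha$, and Lemma~\ref{lem:types} shows that $p_\cI$ is valid.

Abbreviate $P(\cdot\mid x)$ by $P^x$. The information actually observed around $\tau_k$ is
\[
\mathcal{E}_k(h)=\sum_x\min\big\{N_{(\tau_k-h,\tau_k]}(x),N_{(\tau_k,\tau_k+h]}(x)\big\}\,\Hel^2(P_k^x,P_{k+1}^x).
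\]
For kernels $P\ne Q$ whose state chains are irreducible, with stationary laws $\pi_P$ and $\pi_Q$, put
\begin{gather*}
\bar P^x=\frac{\pi_P(x)P^x+\pi_Q(x)Q^x}{\pi_P(x)+\pi_Q(x)},\\
\Gamma=\sum_x\big\{\pi_P(x)\KL(P^x\|\bar P^x)+\pi_Q(x)\KL(Q^x\|\bar P^x)\big\}>0.
\end{gather*}

\begin{theorem}\label{thm:markov}
\begin{itemize}
\item[(i)] For arbitrary kernels, the following holds with probability at least $1-\alpha-1/n$. Whenever $h\le\Delta_k$ and
\[
\mathcal{E}_k(h)\ge28\log(n/\alpha)+32d\log(2h+1),
\]
the interval $(\tau_k-h,\tau_k+h]$ lies in a significant interval of length at most $32h$.
\item[(ii)] Fix $P,Q$ as above and $\alpha,\epsilon\in(0,1)$. Let $h=\lceil(1+\epsilon)(\log n)/\Gamma\rceil$. A change from $P$ to $Q$ with spacing at least $h$ lies in a significant interval of length at most $32h$ with probability tending to one, whatever the other segments are.
\item[(iii)] Let instead $h=\lfloor(1-\epsilon)(\log n)/\Gamma\rfloor$. Consider any test of level $\alpha$ when the kernel is $\bar P$ throughout. There is a model with successive kernels $\bar P,P,Q,\bar P$, whose two middle segments have length $h$, under which its power is at most $\alpha+o(1)$.
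\end{itemize}
\end{theorem}

Part (i) involves no stationary law or mixing time. Parts (ii) and (iii) show that $(\log n)/\Gamma$ is the critical spacing for guaranteed detection. The lower bound applies even to procedures that know $P$ and $Q$ and are not pivotal.

\section{Conclusion}\label{sec:conclusion}

Pivotalness to changes does not depend on ranks, symmetric scores or independent observations. It can be obtained from the ability to rearrange a homogeneous stretch without altering the law of the data. This gives exact joint laws for general local tests and for Markov data, while preserving the sharp detection constant for finite chains.

Two questions remain open. The dyadic schedule loses a constant in length, whereas Theorem~\ref{thm:any} loses a factor in the level, and we do not know whether both losses can be avoided together. We also do not know whether an efficient algorithm can achieve the conclusion of Theorem~\ref{thm:any}.

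\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\noindent{\bf\Large Supplementary material}

\section{Proofs for Section \ref{sec:method}}

\subsection{Proof of Lemma \ref{lem:basic}}

(a) Comparing in-degrees and out-degrees shows that the final state of a path is determined by $X_0$ and its multiset of edges. A permutation of $A$ is therefore a rearrangement exactly when it fills each maximal run of $A$ with a trail having the same initial and final states as before. This condition involves only $(y_i)_{i\in A}$.

(b) Label the edges of $y$ by their positions. Then $\Pi_A(y,\cdot)$ is induced by the uniform law on the orderings of the labeled edges that form a path and fix $A^c$. This set of orderings is the same from whichever member we start. For $A'\subset A$, it is partitioned into the corresponding sets for $A'$. Both claims follow.

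(c) There are countably many laws $P_k(\cdot\mid x)$, so they have densities $f_k(x,\cdot)$ with respect to one probability measure $\mu$. Identify a path with its symbols $z\in\cZ^n$. Its density with respect to $\mu^n$ is $f(z)=\prod_if_{k(i)}(y_i)$, where $k(i)$ is the segment of $i$.

For a permutation $\sigma$ of $A$, let $\Omega_\sigma$ be the set of paths for which $\sigma$ is a rearrangement. Put $\nu=\sum_\sigma\mathbf{1}_{\Omega_\sigma}\ge1$. The map $z\mapsto z_\sigma$ sends $\Omega_\sigma$ onto $\Omega_{\sigma^{-1}}$. There it preserves $\mu^n$, $\nu$ and, since $A$ is homogeneous, $f$. Hence
\[
\bbE[E_Ag(Y)]=\sum_\sigma\int_{\Omega_\sigma}g(z_\sigma)\frac{f(z)}{\nu(z)}\,d\mu^n
=\sum_\sigma\int_{\Omega_{\sigma^{-1}}}\frac{gf}{\nu}\,d\mu^n=\bbE[g(Y)].
\]

\subsection{Proof of Theorem \ref{thm:pivotal}}

\begin{lemma}\label{lem:step}
Apply step $m$ to a path $W\overset{d}{=}Y$, and suppose that $A_m$ is homogeneous. Then the retained path has the law of $Y$, and $q_m$ is uniform and independent of it.
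\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(b,c), we can generate $(W,W^*)$ by drawing $W_0\overset{d}{=}Y$ and then drawing $W$ and $W^*$ independently from $\Pi_{A_m}(W_0,\cdot)$. Given $W_0$, the objects $(W,V_m)$ and $(W^*,V_m^*)$ are iid. The step reports the p-value of one and retains the path of the other. Their roles are decided by an event that is invariant under swapping them. The reported and retained objects are thus again iid given $W_0$, with the same law as before.

By exactness, $q_m$ is uniform given $W_0$ and the retained path. The retained path has conditional law $\Pi_{A_m}(W_0,\cdot)$, so by Lemma~\ref{lem:basic}(c) it has the law of $Y$.
\end{proof}

Attach its own random seeds to each step. By Lemma~\ref{lem:basic}(a), the rearrangement at step $m$ can be chosen as a function of a seed and the contents of $A_m$. The step then reads only those contents and the multiset of all edges. It writes only to $A_m$ and preserves that multiset. Consequently, steps on disjoint sets commute. Any reordering that keeps the relative order of intersecting steps produces the same outputs.

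If $m\in\cN$, $j<m$ and $A_j\cap A_m\ne\emptyset$, then $H_j\subset H_m$, so $j\in\cN$. We may therefore perform the steps in $\cN$ first and the others afterwards, each group in its original order.

Apply Lemma~\ref{lem:step} inductively to the first group. After each step, the outputs so far are iid uniform and independent of the working path, which has the law of $Y$. The outputs of the second group are functions of the resulting path and fresh seeds. This proves (i). Part (ii) follows because a hull contained in a homogeneous interval is homogeneous.

\subsection{Proof of Theorem \ref{thm:power}}

The hull $H_m$ is the smallest interval containing all sets reachable from $A_m$ along chains $m=m_0>m_1>\cdots$ in which consecutive sets intersect.

\textbf{Part (i).} Windows of equal level and parity are disjoint. A chain starting at level $j$ thus contains at most one further window of level $j$, and at most two of each lower level. Consider the windows before truncation to $[n]$. A window of level $j'$ extends beyond its predecessor in the chain by at most $2^{j'-1}$, because all their endpoints are multiples of $2^{j'-1}$. The total extension on either side is at most
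\[
2^{j-1}+2\sum_{j'<j}2^{j'-1}<3\cdot2^{j-1}.
\]
A hull of level $j$ therefore has length at most $4\cdot2^j$. Every interval of length at most $2^{j-1}$ lies in a window of level $j$, and the top level contains $[n]$. So $\cI$ is assigned at a level with $2^j\le4|\cI|$, and $|H(\cI)|\le16|\cI|$.

Let $\cI$ be assigned to $A_m$, with $p_\cI(y)\le\alpha_\cI$. Then $S_m(y)\ge-1$. Validity, Lemma~\ref{lem:basic}(b) and a union bound give
\[
p_m(y,V_m)\le\Pi_{A_m}(y,\{S_m\ge-1\})\le u_m .
\]
Suppose that $p_j^*>u_j$ for every $j<m$ with $A_j\cap A_m\ne\emptyset$. If one of these steps made an exchange, then $q_j\le u_j$ and $H_j\subset H_m$. If none did, $A_m$ still holds its original edges at step $m$, and locality gives $q_m\le u_m$. In either case $H_m$ is significant.

Given $Y=y$, each $p_j^*$ is uniform, because it is uniform given the current path. The intervals assigned to the steps $j$ just considered lie in $H_m$. A union bound over those steps gives the bound for a single $\cI$. A union bound over all steps gives the simultaneous statement.

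\textbf{Part (ii).} Choose the odd $b$ with $(b+1)h\le\tau_k<(b+3)h$, and let $m$ be the corresponding step. Its blocks lie in $(\tau_k-4h,\tau_k-h]$ and $(\tau_k+h,\tau_k+4h]$.

Sets of equal scale are disjoint, so scales decrease strictly along a chain. A set of scale $h'$ has diameter less than $6h'$, and these bounds sum to less than $6h/7$ over the scales $h'<h$. An earlier step that meets the left block therefore has its hull in $(\tau_k-5h,\tau_k]$. One that meets the right block has its hull in $(\tau_k,\tau_k+5h]$. This proves the inclusion for $H_m$, and shows that all earlier steps meeting $A_m$ belong to $\cN$.

As in the proof of Theorem~\ref{thm:pivotal}, we may now perform step $m$ immediately after the steps in $\cN$. Its input then has the law of $Y$. Since $u_m=1$, it reports the p-value of that input.

\subsection{Proof of Theorem \ref{thm:any}}

We construct indicators $B_1,\ldots,B_L$ sequentially. Using fresh randomness, we then draw $q_\ell$ uniformly from $(0,\gamma_\ell)$ if $B_\ell=1$, and from $(\gamma_\ell,1)$ otherwise.

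\textbf{Construction.} Call $j$ \emph{strong} for $y$ if $p_j(y)\le\gamma_j/D$. Call it \emph{minimal} if it is strong and $\cI_j$ contains no other strong interval.

Fix a history $b=(b_1,\ldots,b_{\ell-1})\in\{0,1\}^{\ell-1}$. Recursively, call $j\le\ell$ \emph{open} if both of the following hold:
\begin{itemize}
\item $\cI_j$ meets no $\cI_i$ with $i<j$ and $b_i=1$;
\item fewer than $\bar K$ open indices $i<j$ have $b_i=1$.
\end{itemize}
Openness depends on $b$ but not on $y$. Open indices with $b_j=1$ have disjoint intervals. Call $j<\ell$ a \emph{miss} for $y$ if it is open, is minimal for $y$, and has $b_j=0$.

Set $\psi_\ell(y)=0$ unless $\ell$ is open and minimal for $y$. In that case set
\[
\psi_\ell(y)=\begin{cases}1-\delta,&\text{if no earlier miss for $y$ meets }\cI_\ell,\\ 1/(2w),&\text{otherwise.}\end{cases}
\]
Let $\Lambda(y)$ be the probability of the history $b$ given $Y=y$, as determined by the preceding steps. Define
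\begin{gather*}
r_\ell=\frac{E_{\cI_\ell}(\Lambda\psi_\ell)}{E_{\cI_\ell}\Lambda},\qquad
\eta_\ell=\frac{\gamma_\ell-r_\ell}{1-r_\ell},\\
\Pr\{B_\ell=1\mid b,\,Y=y\}=\psi_\ell(y)+\{1-\psi_\ell(y)\}\eta_\ell(y).
\end{gather*}
The next lemma shows inductively that these probabilities lie strictly between $0$ and $1$. In particular $\Lambda>0$, and the construction is well defined.

\begin{lemma}\label{lem:r}
For every $\ell$, every history and every path, $0\le r_\ell\le\gamma_\ell/(2\bar K)$.
\end{lemma}

\begin{proof}
Assume the bound for all $j<\ell$. Then $(1-1/(2\bar K))\gamma_j\le\eta_j\le\gamma_j$, with $\eta_j=\gamma_j$ when $j$ is not open. If $\ell$ is not open, then $r_\ell=0$, so suppose that it is. Put
\[
\Lambda^\circ=\prod_{j<\ell:\,b_j=0}(1-\psi_j)\prod_{j<\ell:\,b_j=1}\{\psi_j+(1-\psi_j)\gamma_j\}.
\]
We have $\prod_j(1-\eta_j)\ge1/2$ and $(1-1/(2\bar K))^{\bar K}\ge1/2$. Since fewer than $\bar K$ open indices have $b_j=1$, it follows that
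\begin{equation}\label{eq:sandwich}
\Lambda^\circ/4\le\Lambda\le\Lambda^\circ .
\end{equation}

We will use one further bound. Let $\mathcal{C}$ be a set of indices $j<\ell$ with $b_j=0$ whose intervals intersect pairwise. These intervals have a common point, so $|\mathcal{C}|\le w$. For any path, the members with $\psi_j>0$ are misses, so only the earliest of them can fall in the first case of the definition of $\psi_j$. Hence
\begin{equation}\label{eq:clique}
\prod_{j\in\mathcal{C}}(1-\psi_j)\ge\delta\Big(1-\frac1{2w}\Big)^w\ge\frac\delta2 .
\end{equation}

Fix a class of paths related by $\cI_\ell$-rearrangements, and let $y$ maximize $\Lambda$ on this finite class. Let $y'$ be a member for which no interval inside $\cI_\ell$ is strong. By validity and Lemma~\ref{lem:basic}(b), such members have $\Pi_{\cI_\ell}$-probability at least $1-\sum_j\gamma_j/D\ge1/2$. We bound $\Lambda^\circ(y')/\Lambda^\circ(y)$ by sorting the indices $j<\ell$ into three groups. Since $\ell$ is open, $b_j=0$ in the first two.

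\emph{Intervals contained in $\cI_\ell$.} Here $\psi_j(y')=0$, so each factor contributes a ratio of at least one.

\emph{Other intervals meeting $\cI_\ell$.} Each contains the first or the last point of $\cI_\ell$. Two applications of \eqref{eq:clique} show that together they contribute at least $(\delta/2)^2$.

\emph{Intervals disjoint from $\cI_\ell$.} By locality, such an index is strong, or minimal, for $y$ exactly when it is so for $y'$. Call it \emph{affected} if $\psi_j(y)\ne\psi_j(y')$. Unaffected indices contribute a ratio of one. An affected $j$ is open and minimal for both paths. Moreover, $\cI_j$ meets some $\cI_i$ that is a miss for exactly one of the paths. By locality again, this $\cI_i$ also meets $\cI_\ell$.

We claim that the affected intervals on one side of $\cI_\ell$ intersect pairwise. Otherwise, some affected $\cI_{j'}$ lies strictly between $\cI_\ell$ and an affected $\cI_j$. The interval $\cI_i$ associated with $j$ then properly contains $\cI_{j'}$, which is strong for both paths. Thus $i$ is minimal for neither path, a contradiction.

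On each side, therefore, at most one affected index has $b_j=1$. It contributes at least $\psi_j(y')\ge1/(2w)$. By \eqref{eq:clique}, the other affected indices on that side contribute at least $\delta/2$.

Combining the three groups with \eqref{eq:sandwich} gives
\[
\frac{\Lambda(y')}{\Lambda(y)}\ge\frac14\Big(\frac\delta2\Big)^2\Big(\frac{\delta}{4w}\Big)^2=\frac{\delta^4}{256w^2}.
\]
Hence $E_{\cI_\ell}\Lambda\ge\delta^4\Lambda(y)/(512w^2)$ on the class. Since $\psi_\ell$ vanishes unless $\ell$ is strong, $E_{\cI_\ell}(\Lambda\psi_\ell)\le\Lambda(y)\gamma_\ell/D$. Therefore $r_\ell\le512w^2\gamma_\ell/(D\delta^4)=\gamma_\ell/(2\bar K)$.
\end{proof}

\textbf{Part (i).} The functions $r_\ell$ and $\eta_\ell$ are constant on each class. If $\cI_\ell$ is homogeneous, Lemma~\ref{lem:basic}(c) gives, for every history $b$,
\begin{align*}
\Pr\{(B_j)_{j<\ell}=b,\ B_\ell=1\}
&=\bbE\big[\Lambda\{\psi_\ell+(1-\psi_\ell)\eta_\ell\}\big]\\
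&=\bbE\big[(E_{\cI_\ell}\Lambda)\{r_\ell+(1-r_\ell)\eta_\ell\}\big]
=\gamma_\ell\,\bbE[\Lambda].
\end{align*}
Thus $B_\ell$ is Bernoulli$(\gamma_\ell)$ and independent of its predecessors. The claim for $q_\ell$ follows.

\textbf{Part (ii).} Fix $y$. Until the first miss, each open minimal index has $B_j=1$ with conditional probability at least $1-\delta$. After $\bar K$ such successes no index is open. A miss therefore occurs with probability at most $\bar K\delta$.

Suppose that there is no miss and that no $\bar K$ disjoint intervals are rejected. Every strong $\cI_\ell$ contains a minimal $\cI_j$. If $j$ is open, then $B_j=1$. Otherwise $\cI_j$ meets an earlier rejected interval, whose length is at most $|\cI_j|\le|\cI_\ell|$. This proves (ii).

\section{Proofs for Section \ref{sec:mcp}}

\subsection{Proof of Proposition \ref{prop:scores}}

There are at most $n/(2h)$ steps of scale $h$, so $\sum_ma_m\le\alpha\sum_hh/(2n)\le\alpha$.

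Let $U_f$ be the two-sample $U$-statistic estimating $Q_k(f)$ from two blocks of length $h$. Its kernel takes values in $[-1/2,1/2]$. For independent iid samples, \citet[Section~5]{hoeffding} gives
\[
\bbE\exp\{\lambda(U_f-\bbE U_f)\}\le\exp\{\lambda^2/(8h)\},\qquad
\Pr\{|U_f-\bbE U_f|\ge t\}\le2e^{-2ht^2}.
\]
The same bounds hold under a uniform shuffle, with mean zero. Indeed, after random tie-breaking the shuffled statistic has its law for continuous iid data. The statistic $U_f$ is the average over the tie-breaking, so Jensen's inequality applies.

Take the step from Theorem~\ref{thm:power}(ii) with $h=h_k$, and put $Q=\max_f|Q_k(f)|$. On the original data, $S\ge Q/2$ except with probability $2e^{-h_kQ^2/2}\le\alpha h_k^2/n^2$. When $S\ge Q/2$, the p-value is at most $2|\mathcal{F}|e^{-h_kQ^2/2}\le a_m$. Hence $\Pr\{q_m>a_m\}\le\alpha h_k^2/n^2$. Summing over $k$ and using $\sum_kh_k\le n$ completes the proof.

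\subsection{Proof of Theorem \ref{thm:markov}}

For any fixed initial state,
\begin{equation}\label{eq:types}
\sum_{\text{trails of length }m}\exp(\cL)\le(m+1)^d .
\end{equation}
To see this, note that there are at most $(m+1)^d$ tables of counts. The trails with a given table contribute their total probability under the kernel fitted to that table, which is at most one.

\begin{lemma}\label{lem:types}
The local p-value $p_\cI$ in \eqref{eq:markovp} is valid.
\end{lemma}

\begin{proof}
Let $m=|\cI|$. The law $\Pi_\cI(y,\cdot)$ is uniform over the distinct rearranged trails, all of which have the same value of $\cL(\cI)$. We first bound their number from below.

List the edges leaving each state in their order of use within $\cI$. If each list is permuted arbitrarily, with its last entry kept last, then following the lists from the same initial state again uses every edge \citep{best,kandel}. Distinct lists give distinct trails. Consider a state with $N\ge1$ exits and symbol counts $(N_z)$. Its number of distinct permitted lists is at least
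\[
\frac1N\,\frac{N!}{\prod_zN_z!}\ge(N+1)^{-|\cZ|}\prod_z\Big(\frac N{N_z}\Big)^{N_z}.
\]
The inequality holds because $(N_z)$ is a most likely outcome of the multinomial law with probabilities $N_z/N$, and there are at most $(N+1)^{|\cZ|-1}$ outcomes. Multiplying over states gives at least $(m+1)^{-d}e^{-\cL(\cI)}$ trails.

Fix a split point and apply \eqref{eq:types} to both parts. At most $(m+1)^{2d}e^{-\cL(\cI)-g}$ of the rearranged trails have contrast at least $g$ at that point. Summing over split points gives $\Pi_\cI(y,\{G_\cI\ge g\})\le(m+1)^{3d+1}e^{-g}$, which proves the lemma.
\end{proof}

By \eqref{eq:markovp}, $p_\cI\le\alpha_\cI$ whenever
\begin{equation}\label{eq:reject}
G_\cI\ge\log(n/\alpha)+(3d+3)\log(|\cI|+1).
\end{equation}
Below, $\cJ_-=(\tau_k-h,\tau_k]$, $\cJ_+=(\tau_k,\tau_k+h]$ and $\cI=\cJ_-\cup\cJ_+$. Write $\widehat P_\cJ$ for the empirical kernel on $\cJ$. Splitting at $\tau_k$ gives
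\begin{equation}\label{eq:G}
G_\cI\ge\sum_{\cJ\in\{\cJ_-,\cJ_+\}}\sum_xN_\cJ(x)\,\KL(\widehat P_\cJ^x\|\widehat P_\cI^x).
\end{equation}

\textbf{Part (i).} For a homogeneous interval $\cJ$ with kernel $P$, let $\xi_\cJ=\sum_xN_\cJ(x)\KL(\widehat P_\cJ^x\|P^x)$. This equals $\cL(\cJ)$ minus the true conditional log-likelihood. Thus \eqref{eq:types} gives $\bbE\exp(\xi_\cJ)\le(|\cJ|+1)^d$. By Markov's inequality and a union bound, with probability at least $1-1/n$,
\[
\xi_\cJ\le d\log(|\cJ|+1)+3\log n\quad\text{for all homogeneous intervals }\cJ .
\]
For each state with exits on both sides, apply the triangle inequality for $\Hel$ along
\[
P_k^x,\quad\widehat P_{\cJ_-}^x,\quad\widehat P_\cI^x,\quad\widehat P_{\cJ_+}^x,\quad P_{k+1}^x .
\]
The Cauchy--Schwarz inequality, $\Hel^2\le\KL$ and \eqref{eq:G} then yield $\mathcal{E}_k(h)\le4(G_\cI+\xi_{\cJ_-}+\xi_{\cJ_+})$. Under the stated condition,
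\[
G_\cI\ge7\log(n/\alpha)+8d\log(2h+1)-2d\log(h+1)-6\log n,
\]
which implies \eqref{eq:reject}. Theorem~\ref{thm:power}(i) completes the argument.

\textbf{Part (ii).} By the ergodic theorem for finite irreducible chains, the edge frequencies on $\cJ_-$ and $\cJ_+$ converge in probability to $\pi_P(x)P^x(z)$ and $\pi_Q(x)Q^x(z)$. The convergence is uniform over the finitely many initial states. The function $\cL$ is continuous and homogeneous of degree one in the counts. Hence the right side of \eqref{eq:G} is $h\{\Gamma+o_p(1)\}$.

Since $\log h=o(\log n)$, condition \eqref{eq:reject} holds with probability tending to one. By Theorem~\ref{thm:power}(i), $H(\cI)$ then fails to be significant with probability at most $\alpha|H(\cI)|/n\le32\alpha h/n$, which tends to zero.

\textbf{Part (iii).} Choose $R=\lfloor n/(2h)\rfloor-2$ disjoint interior slots of length $2h$. Let $\mathbb{P}_0$ use $\bar P$ throughout. Let $\mathbb{P}_r$ use $P$ and $Q$ on the two halves of slot $r$, and $\bar P$ elsewhere. The likelihood ratio $\rho_r=d\mathbb{P}_r/d\mathbb{P}_0$ exists and depends only on the edges in slot $r$.

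Under $\mathbb{P}_r$, the ergodic theorem gives $h^{-1}\log\rho_r\to\Gamma$ in probability, uniformly in the state entering the slot. Put $\widetilde\rho_r=\rho_r\mathbf{1}\{\rho_r\le n^{1-\epsilon/2}\}$, and let $\mathcal{G}_r$ be the past before slot $r$. Uniformly in $r$ and in that past,
\[
\bbE_0[\widetilde\rho_r\mid\mathcal{G}_r]=\mathbb{P}_r\{\rho_r\le n^{1-\epsilon/2}\mid\mathcal{G}_r\}=1-o(1).
\]
The variables $\widetilde\rho_r-\bbE_0[\widetilde\rho_r\mid\mathcal{G}_r]$ are martingale differences with second moments at most $n^{1-\epsilon/2}$. Their average therefore has variance at most $n^{1-\epsilon/2}/R\to0$. Also $\bbE_0[\rho_r-\widetilde\rho_r]=o(1)$ uniformly in $r$. It follows that
\[
\bbE_0\Big|\frac1R\sum_{r=1}^R\rho_r-1\Big|\to0 .
\]
The average power of any level-$\alpha$ test over $\mathbb{P}_1,\ldots,\mathbb{P}_R$ is thus at most $\alpha+o(1)$. The same bound holds for at least one $r$.

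\end{document}
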